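\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\T{\top}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\uv{\mathbf{u}}
\def\us{\mathbf{u}^{\star}}
\def\gv{\mathbf{g}}
\def\ev{\mathbf{e}}
\def\xv{\mathbf{x}}
\def\one{\mathbf{1}}
\def\Gc{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Inverse Hessian vector products for influence functions\\ from an optimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions require the product $(H+\lambda)^{-1}\gv$, where the Gauss-Newton Hessian $H$ is available only through samples. \citet{KL} showed that the stochastic solver LiSSA converges after processing about $\Tr(H)/\lambda$ examples. Inverting a subsampled Hessian takes about $d_1=\Tr\, H(H+\lambda)^{-1}$ examples. We show that the problem is governed by the smaller quantity $d_2=\Tr\, H^2(H^2+\lambda^2)^{-1}$, which can stay bounded while the other two grow with the model. We precondition each LiSSA update using the product of two independently sampled Hessians. Under a fourth moment condition, the iteration contracts by a fixed factor per step, with a universal step size, once the batch size exceeds a multiple of $d_2$ plus the logarithm of the condition number. It computes test influences to relative error $\varepsilon$ from $O(d_2/\varepsilon^2)$ examples, up to an additive logarithmic term. We prove a matching lower bound for all estimators, which holds for every spectrum after a rank-one modification.
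\end{abstract}

\section{Introduction}

One way to explain a prediction of a neural network is to ask which training examples are responsible for it. \citet{KohLiang} answer this question with influence functions, which pair a training gradient with a test gradient through the inverse Hessian. \citet{Bae} explain what this formula approximates when the Hessian is replaced by the damped Gauss-Newton Hessian $H+\lambda$, and we work with their version. The expensive part is the inverse Hessian-vector product (iHVP). It is traditionally computed by LiSSA \citep{Agarwal}, which multiplies by a freshly sampled Hessian at every step.

\citet{KL} prove a mean square bound for LiSSA and derive its hyperparameters from it. They ask for a batch size of order $\Tr(H)/\lambda_{\max}(H)$ and for about $\lambda_{\max}(H)/\lambda$ steps, so each halving of the error takes about $\Tr(H)/\lambda$ examples. This count charges a large eigenvalue in proportion to its size. It also charges for the total mass of the many eigenvalues far below $\lambda$, although each of them has little effect on the answer.

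Several known methods reduce the first charge. Momentum accelerates stochastic gradient methods on quadratics \citep{Jain,Garg}, and \citet{Wang} precondition LiSSA with a Kronecker approximation of $H$. \citet{Jiang} obtain nearly instance-optimal error by variance reduction, after a burn-in set by a noise parameter. For Gaussian gradients with $\lambda_{\max}(H)\ge\lambda$, that parameter is of the order of the effective dimension $d_1=\Tr\,H(H+\lambda)^{-1}$, even in the norm of $H+\lambda$. The same $d_1$ sets the size of Hessian sketches \citep{Lacotte}, of their debiased versions \citep{Derezinski,Niu}, and of random projections for influence \citep{Hu}. Statistical guarantees for undamped influence \citep{Fisher} and for bilinear forms of an inverse covariance \citep{Chang} need more samples than parameters. In all of these, the second charge remains.

There are results below $d_1$ for special distributions. When the coordinates are independent, the small eigenvalues act as extra damping, which a smaller or negative ridge can offset \citep{Kobak,LeJeune}; see also the recent preprint on Hessian sketching in this regime \citep{Below}. A scalar correction relies on concentration of the norms of the samples, which fails for gradients with a random scale. \citet{Kong} estimate related scalar quantities from few samples through polynomials of degree $k$, again with independent coordinates, and with a factor $k^{O(k)}$ in the error.

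In this paper we remove both charges, assuming only bounded fourth moments. The relevant statistic is $d_2=\Tr\,H^2(H^2+\lambda^2)^{-1}$, which up to a factor of two is the second effective dimension in the variance of ridge regression \citep{Hsu}. We precondition LiSSA using the product of two independently sampled Hessians. With a batch size of order $d_2$ plus a logarithm, the optimization error then halves at every step. The resulting sample size is optimal among all estimators, up to a constant factor and an additive logarithmic term. To our knowledge, no such guarantee was known for general heavy-tailed gradients. Our moment condition is the coordinate-free form of the one used by \citet{KL}. We show that their condition alone does not allow such an improvement, and that tuning plain LiSSA cannot deliver it.

The idea of multiplying two independent halves of a sample to remove a high-dimensional bias is due to \citet{Yata} in the setting of principal components. Our proofs also use leave-one-out arguments in the style of \citet{Mourtada}, and a lower tail estimate of the kind found in \citet{KM}, \citet{Oliveira} and \citet{Zhivotovskiy}.

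\section{Background and notation}

Let the model have $N$ parameters. Draw an input $\xv$ from the training distribution and a label $\hat y$ from the model, and let $\phi=\nabla\ell(\hat y|\xv)\in\R^N$ be the sampled gradient. The Gauss-Newton Hessian is $H=\E\,\phi\phi^{\T}$. For a damping parameter $\lambda>0$ and a fixed training gradient $\gv$, write
\[
A=H+\lambda,\qquad \us=A^{-1}\gv,\qquad \kappa=1+\lambda_{\max}(H)/\lambda .
\]
Up to sign, the influence on a test point with gradient $v$ is $v^{\T}\us$. For a batch $B_t$ of independent examples, $\tilde H_t$ denotes the average of $\phi\phi^{\T}$ over the batch, or the average of $\E[\phi\phi^{\T}|\xv]$, which is the in-batch Gauss-Newton Hessian. Our upper bounds hold for both. We write $\|v\|_M^2=v^{\T}Mv$ for $M\succeq0$, and $\lesssim$ hides universal constants.

\paragraph{The known guarantee for LiSSA.}
Starting from a fixed $\uv^0$, LiSSA iterates
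\begin{equation}\label{lissa}
\uv^t=\uv^{t-1}-\eta\big[(\tilde H_t+\lambda)\uv^{t-1}-\gv\big].
\end{equation}
Theorem 1 of \citet{KL} states that if $\eta<1/\lambda_{\max}(A)$ and $\E(I-\eta(\tilde H_t+\lambda))^2\preceq(1-\delta)I$, then
\begin{equation}\label{old}
\E\|\uv^t-\us\|^2\le(1-\delta)^t\big(2\|\uv^0-\us\|^2+\|\us\|^2\big)+\delta^{-1}\eta^2\,\E\|(\tilde H_t-H)\us\|^2 .
\end{equation}
To apply it, they assume
\begin{equation}
\E\tilde H_t^2-H^2\preceq \frac{C}{|B_t|}\Tr(H)H, \tag{C.1}\label{C1}
\end{equation}
which gives $\delta\asymp1/\kappa$ for $\eta\asymp1/\lambda_{\max}(A)$ and a batch size of at least $C\,\Tr(H)/\lambda_{\max}(H)$.

\paragraph{Measuring the error.}
Besides the Euclidean error we consider errors in the influences themselves. For one test point this is $v^{\T}(\uv-\us)$. Over test gradients distributed as $\phi$, the mean squared influence is $\|\us\|_H^2$ and the mean squared error is $\|\uv-\us\|_H^2$. Thus $\|\uv-\us\|_H/\|\us\|_H$ is the relative error of the test influences.

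\paragraph{Spectral statistics.}
Let $\lambda_j$ be the eigenvalues of $H$, and set
\[
S=H(H^2+\lambda^2)^{-1},\qquad d_2=d_2(H)=\Tr(HS)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+\lambda^2}.
\]
We always have $d_2/\sqrt2\le d_1\le\Tr(H)/\lambda$. The gaps can be arbitrarily large. If $\lambda_j=j^{-\alpha}$ with $1/2<\alpha<1$ and $\lambda\le1$ is fixed, then $d_1$ and $\Tr(H)$ grow as $N^{1-\alpha}$, while $d_2=O_\alpha(\lambda^{-1/\alpha})$ for all $N$.

\section{Convergence of preconditioned LiSSA and choice of hyperparameters}\label{sec:main}

At step $t$ we draw the batch $B_t$ and two further batches of $m$ gradients each, all independent. We form
\begin{equation}\label{precond}
X=\frac1m\sum_{i=1}^{m}\phi_i\phi_i^{\T},\qquad
Y=\frac1m\sum_{i=m+1}^{2m}\phi_i\phi_i^{\T},\qquad
P_t=(Y+\lambda)(XY+\lambda^2)^{-1}.
\end{equation}
The inverse exists because $XY$ has nonnegative eigenvalues. The update is
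\begin{equation}\label{update}
\uv^t=\uv^{t-1}-\tfrac23P_t\big[(\tilde H_t+\lambda)\uv^{t-1}-\gv\big].
\end{equation}
We assume that, for some $C\ge1$,
\begin{equation}
\boxed{\ \E(v^{\T}\phi)^4\le C\,(v^{\T}Hv)^2\quad\text{for all }v\in\R^N.\ }\tag{C.2}\label{C2}
\end{equation}
Up to replacing $C$ by $C+1$, this says that \eqref{C1} holds for every linear image of $\phi$. It is satisfied in the heavy-tailed spherical model from which \citet{KL} derive \eqref{C1} for classification; see Section~\ref{app:condition}.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c_1$ for which the following holds. Assume \eqref{C2}, let
\begin{equation}\label{batch}
m\ge c_0\,C\big(d_2+C\log(2C\kappa)\big),
\end{equation}
and let $|B_t|\ge m$ and $|B_{t+1}|\le2|B_t|$ for all $t\geq 1$. Then the iterates \eqref{update} satisfy, for all $t\ge1$,
\begin{align}
\|\E\uv^t-\us\|_A^2&\le8^{-t}\|\uv^0-\us\|_A^2,\label{mean}\\
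\E\|\uv^t-\us\|_H^2&\le4^{-t}\|\uv^0-\us\|_H^2+\frac{c_1Cd_2}{|B_t|}\|\us\|_H^2,\label{mse}\\
\Cov(\uv^t)&\preceq c_1C\left(\frac{4^{-t}\|\uv^0-\us\|_H^2}{m}+\frac{\|\us\|_H^2}{|B_t|}\right)S.\label{cov}
\end{align}
\end{theorem}

Neither the step size nor the contraction factor depends on $H$. Together, \eqref{mean} and \eqref{cov} bound the mean squared error in every direction. In particular, the counterpart of \eqref{old} is
\[
\E\|\uv^t-\us\|^2\le\kappa\,8^{-t}\|\uv^0-\us\|^2+c_1C\,\Tr(S)\left(\frac{4^{-t}\|\uv^0-\us\|_H^2}{m}+\frac{\|\us\|_H^2}{|B_t|}\right).
\]
To compare the sampling errors, suppose that $n$ examples are used in total. If LiSSA runs for at least $\kappa$ steps, \eqref{C1} bounds the last term of \eqref{old} at best by a multiple of $C\,\Tr(H)\|\us\|_H^2/(\lambda^2n)$. Our last batch can be a fixed fraction of $n$, and then $\Tr(H)/\lambda^2=\sum_j\lambda_j/\lambda^2$ is replaced by $\Tr(S)=\sum_j\lambda_j/(\lambda_j^2+\lambda^2)$.

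Letting the batches grow geometrically gives the following choice of hyperparameters.

\begin{corollary}\label{cor}
Assume \eqref{C2} and let $0<\varepsilon<1$. Let $m$ be the least integer satisfying \eqref{batch}, and take
\[
\uv^0=0,\qquad T=\lceil\log_2(2/\varepsilon)\rceil,\qquad |B_t|=\max\{m,\lceil2^{t-T}k\rceil\}.
\]
\emph{(i)} If $k=4c_1Cd_2/\varepsilon^2$, then $\E\|\uv^T-\us\|_H^2\le\varepsilon^2\|\us\|_H^2$, and the number of examples used is
\[
n\lesssim \frac{Cd_2}{\varepsilon^2}+C^2\log(2C\kappa)\log\frac2\varepsilon .
\]
\emph{(ii)} If $k=4c_1C/\varepsilon^2$, then $n\lesssim C/\varepsilon^2+m\log(2/\varepsilon)$, and for every $v\in\R^N$,
\[
\E\big(v^{\T}\uv^T-v^{\T}\us\big)^2\le\varepsilon^2\,(v^{\T}A^{-1}v)(\gv^{\T}A^{-1}\gv).
\]
\end{corollary}

In part (ii) the error of a single influence is normalized by the two self-influences, and the term $C/\varepsilon^2$ contains no dimension. Table~\ref{table} collects the requirements. Any upper bound on $d_2$ can be used to choose $m$, for example $r+\lambda^{-2}\sum_{j>r}\lambda_j^2$, which involves only the Frobenius norm of $H$ and its $r$ largest eigenvalues.

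\begin{table}[t]
\centering
\caption{Requirements for halving the optimization error, up to factors depending on $C$.}\label{table}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Step size & Steps & Examples\\
\midrule
LiSSA, \citet{KL} & $1/\lambda_{\max}(A)$ & $\kappa$ & $\kappa\,\Tr(H)/\lambda_{\max}(H)\ge\Tr(H)/\lambda$\\
LiSSA, Lemma~\ref{lem:plain} & $1/\lambda_{\max}(A)$ & $\kappa$ & $\kappa+\Tr(H^2A^{-1})/\lambda$\\
Update \eqref{update}, Theorem~\ref{thm:main} & $2/3$ & $1$ & $d_2+\log(2\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Cost of one step.}
Write $X=\Phi_1^{\T}\Phi_1$ and $Y=\Phi_2^{\T}\Phi_2$, where the rows of $\Phi_1,\Phi_2\in\R^{m\times N}$ are the gradients divided by $\sqrt m$. With $G=\Phi_1\Phi_2^{\T}$,
\[
(XY+\lambda^2)^{-1}=\lambda^{-2}\big[I-\Phi_1^{\T}(GG^{\T}+\lambda^2)^{-1}G\,\Phi_2\big].
\]
Applying $P_t$ thus amounts to solving a positive definite $m\times m$ system. If the gradients are stored, this takes $2m$ backward passes, $O(m^2N+m^3)$ arithmetic operations and $O(mN+m^2)$ memory. The number of single-example passes through the network is then $O(n)$. Alternatively, conjugate gradients solves the system without storing the gradients, in at most $m$ iterations in exact arithmetic, each costing about two in-batch Hessian-vector products. In both cases a step is more expensive than a step of \eqref{lissa}.

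\section{Matching lower bounds}\label{sec:lower}

The examples in this section are realized by the binary logistic model of \citet{KL} at zero weights, with labels independent of the inputs. There $\phi=\pm\xv$ and the Hessian of one example is $\xv\xv^{\T}$. The lower bounds on estimators therefore apply to any algorithm that sees $n$ training examples, whatever it computes from them.

\begin{theorem}\label{thm:lower}
Fix any $N\times N$ matrix $H_0\succeq0$ and any $n\ge1$. There are a vector $\gv$ and a finite family of centered Gaussian distributions on $\R^{N+1}$ with the following properties. Their covariances $H_\theta$ are rank-one updates of $0\oplus H_0$ with a common spectrum, and
\[
d_2(H_\theta)\le d_2(H_0)+1,\qquad \lambda_{\max}(H_\theta)\le\lambda+2\Tr(H_0).
\]
Every estimator $\hat\uv$ of $\us_\theta=(H_\theta+\lambda)^{-1}\gv$ based on $n$ samples satisfies
\[
\max_\theta\frac{\E\|\hat\uv-\us_\theta\|_{H_\theta}^2}{\|\us_\theta\|_{H_\theta}^2}\ge\frac{d_2(H_0)}{32n+4d_2(H_0)} .
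\]
\end{theorem}

Gaussian vectors satisfy \eqref{C2} with $C=3$. For $\varepsilon^2\le1/8$, relative error $\varepsilon$ therefore requires $n\ge d_2(H_0)/(64\varepsilon^2)$. When $d_2(H_0)\ge1$, this matches the first term in Corollary~\ref{cor}(i). Since $H_0$ is arbitrary, the contributions of both the large and the small eigenvalues to $d_2$ are necessary.

Next we find the batch size that plain LiSSA needs.

\begin{lemma}\label{lem:plain}
Run \eqref{lissa} with $0<\eta\le1/\lambda_{\max}(A)$ and a constant batch size $|B|$.

\emph{(i)} If \eqref{C2} holds and $|B|\ge2C\eta\,\Tr(H^2A^{-1})$, then for all $t$,
\[
\Cov(\uv^t)\preceq\frac{2C\eta}{|B|}\big(\|\us\|_H+\|\uv^0-\us\|_H\big)^2HA^{-1}.
\]

\emph{(ii)} Let $\tilde H_t$ be the average of $\phi\phi^{\T}$ with $\phi\sim\mathcal N(0,H)$, and let $H\gv\ne0$. If $|B|\le\frac12\eta\,\Tr(H^2A^{-1})$, then $\E\|\uv^t-\us\|_H^2\to\infty$.
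\end{lemma}

Along eigenvalues below $\lambda$, the mean of LiSSA needs on the order of $1/(\eta\lambda)$ steps to converge. By (ii), a stable run then uses on the order of $\Tr(H^2A^{-1})/\lambda$ examples or more, whichever of these step sizes is chosen. This can exceed $d_2$ by a factor of order $\kappa$.

\begin{remark}
Part (i) covers the Rademacher design in the divergence example of \citet{KL}, so that example does not diverge at $|B|\asymp\Tr(H)/\lambda_{\max}(H)$ for every spectrum. Its calculation replaces $\Tr(HR)H$ by $\Tr(H)HR$ for a diagonal matrix $R$, which is valid when $R$ is a multiple of the identity but not in general.
\end{remark}

Finally, under \eqref{C1} alone no method can avoid $\Tr(H)/\lambda$ examples, so some strengthening of that condition is needed.

\begin{lemma}\label{lem:C1}
For every $\sigma\ge2\lambda$ there are a vector $\gv$ and two distributions on $\R^2$, both satisfying \eqref{C1} with $C=2$, $\Tr(H)\le2\sigma$ and $d_2\le2$, such that every estimator based on $n\le\sigma/(4\lambda)$ samples has $\E\|\hat\uv-\us\|_H^2\ge\|\us\|_H^2/72$ for one of them.
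\end{lemma}

\section{What is the role of the second batch?}\label{sec:role}

The obvious preconditioner is $(X+\lambda)^{-1}$, built from a single batch. To see why it fails, take $\lambda=1$ and Gaussian gradients. Let $H$ have $r$ eigenvalues equal to $h\ge1$ and $q$ eigenvalues equal to $q^{-1/2}$. Then $d_2\le r+1$, while $d_1\ge\sqrt q/2$ and $\Tr(H^2A^{-1})\ge rh/2$. For a top unit eigenvector $v$,
\[
v^{\T}(X+1)^{-1}v=1-(\Phi_1v)^{\T}(\Phi_1\Phi_1^{\T}+1)^{-1}\Phi_1v .
\]
Let $q\to\infty$ with $m,r,h$ fixed. The law of $\Phi_1v$ does not change, but $mq^{-1/2}\Phi_1\Phi_1^{\T}\to I$ in probability. The right-hand side therefore tends to $1$, while the correct value is $1/(h+1)$. The inner product of each gradient with itself has hidden the large eigenvalues. The matrix $G=\Phi_1\Phi_2^{\T}$ contains no such products, and the small eigenvalues add only $1/m^2$ to the variance of each of its entries. In this example Theorem~\ref{thm:main} needs only $m\asymp r+\log(2h)$.

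The population version of \eqref{precond} is $P_0=A(H^2+\lambda^2)^{-1}$. It satisfies $I\preceq P_0A\preceq2I$, which explains the step size $2/3$. The matrix $P_t$ need not be close to $P_0$ in operator norm. What we prove, and what suffices when it is resampled at every step, is that its bilinear forms are close.

\begin{lemma}\label{lem:key}
Assume \eqref{C2} and \eqref{batch} with $c_0$ large enough. Then for all $a,b\in\R^N$,
\[
|a^{\T}(\E P_t-P_0)b|\lesssim\sqrt{\frac{C(d_2+1)}{m}}\,\|a\|_S\|b\|_S,\qquad
\Var(a^{\T}P_tb)\lesssim\frac Cm\|a\|_S^2\|b\|_S^2 .
\]
The implied constants do not depend on $c_0$.
\end{lemma}

The proof reads $P_t$ off the inverse of $\left(\begin{smallmatrix}X&\lambda\\-\lambda&Y\end{smallmatrix}\right)$, which is a sampled Hessian in dimension $2N$ with \emph{skew-symmetric} damping. The bias of a sampled inverse is controlled by the leverages of the samples. A leverage is a quadratic form, so it depends only on the symmetric part of the inverse. At the population level this part is $S\oplus S$, whereas ordinary damping gives $A^{-1}$. This is how $\Tr(HS)=d_2$ takes the place of $\Tr(HA^{-1})=d_1$.

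\section{Conclusion}

Under a fourth moment condition, the number of examples needed to compute test influences to relative error $\varepsilon$ is of order $d_2/\varepsilon^2$, up to an additive logarithmic term. It is attained by LiSSA with a preconditioner built from two independent batches. Our results concern the number of examples and gradient evaluations. We have not optimized the universal constants or run experiments, and we do not claim a shorter running time than LiSSA when only a few parameter vectors fit in memory.

\appendix

\section{Postponed proofs from Sections~\ref{sec:main} and~\ref{sec:role}}

By the Cauchy-Schwarz inequality, \eqref{C2} gives, for fixed $a,b$,
\begin{equation}\label{pair}
\E(a^{\T}\phi)^2(b^{\T}\phi)^2\le C\|a\|_H^2\|b\|_H^2,\qquad
\E\big(a^{\T}(\tilde H_t-H)b\big)^2\le\frac{C}{|B_t|}\|a\|_H^2\|b\|_H^2 .
\end{equation}
For the in-batch Gauss-Newton Hessian, the second bound also uses Jensen's inequality over the labels. Condition \eqref{batch} implies $C(d_2+1)/m\le2/c_0$, so we may take this ratio to be smaller than any given universal constant.

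\subsection{Proof of Theorem~\ref{thm:main}}

We use Lemma~\ref{lem:key}, which is proved in Section~\ref{app:key}. The matrices $H,A,S,P_0$ commute, and $H^2+\lambda^2\preceq A^2\preceq2(H^2+\lambda^2)$. Hence
\begin{equation}\label{elem}
\|I-\tfrac23P_0A\|\le\tfrac13,\quad HS\preceq I,\quad AS\preceq\sqrt2\,I,\quad ASA\preceq2H,\quad P_0HP_0\preceq2S .
\end{equation}
Let $\bar P=\E P_t$. By Lemma~\ref{lem:key}, $\bar P=P_0+S^{1/2}\Delta S^{1/2}$ with $\|\Delta\|\le1/60$. Set
\[
M=I-\tfrac23\bar PA=(I-\tfrac23P_0A)-\tfrac23S^{1/2}\Delta S^{1/2}A .
\]
By \eqref{elem}, for every $v$,
\begin{equation}\label{contract}
\|Mv\|_A^2\le\tfrac18\|v\|_A^2,\qquad\|Mv\|_H^2\le\tfrac18\|v\|_H^2,\qquad\|M^{\T}v\|_S^2\le\tfrac18\|v\|_S^2 .
\end{equation}
Indeed, in each case the first summand of $M$ multiplies the seminorm by at most $1/3$ and the second by at most $\frac23\sqrt2\|\Delta\|\le1/60$, and $(1/3+1/60)^2<1/8$.

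The error $\ev^t=\uv^t-\us$ satisfies
\[
\ev^t=M\ev^{t-1}-\tfrac23(P_t-\bar P)A\ev^{t-1}-\tfrac23P_t(\tilde H_t-H)\uv^{t-1}.
\]
Given $\uv^{t-1}$, the last two terms are centered and uncorrelated, since $\tilde H_t$ is independent of $P_t$. Thus $\E\ev^t=M^t\ev^0$, and \eqref{mean} follows from \eqref{contract}.

Let $f_1,\dots,f_N$ be the columns of $H^{1/2}$, so that $\sum_k\|f_k\|_S^2=d_2$. By Lemma~\ref{lem:key} and \eqref{elem},
\[
\E\|P_t^{\T}v\|_H^2=\|\bar P^{\T}v\|_H^2+\sum_k\Var(v^{\T}P_tf_k)\lesssim\Big(1+\frac{Cd_2}{m}\Big)\|v\|_S^2\lesssim\|v\|_S^2 .
\]
Applying Lemma~\ref{lem:key} to the first noise term, and \eqref{pair} given $P_t$ to the second, we get
\[
\Var(v^{\T}\uv^t\,|\,\uv^{t-1})\lesssim\frac Cm\|v\|_S^2\|A\ev^{t-1}\|_S^2+\frac{C}{|B_t|}\|v\|_S^2\|\uv^{t-1}\|_H^2 .
\]
Since $ASA\preceq2H$ and $|B_t|\ge m$, there is a universal constant $c_2$ such that
\begin{equation}\label{condcov}
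\Cov(\uv^t\,|\,\uv^{t-1})\preceq c_2C\left(\frac{\|\ev^{t-1}\|_H^2}{m}+\frac{\|\us\|_H^2}{|B_t|}\right)S .
\end{equation}
Put $c_1=8c_2$, and take $c_0$ so large that $c_1C(d_2+1)\le m$.

Write $r_t=\E\|\ev^t\|_H^2$ and $\nu_t=\|\us\|_H^2/|B_t|$, and note that $\nu_{t-j}\le2^j\nu_t$. By \eqref{contract}, \eqref{condcov} and $\Tr(HS)=d_2$,
\[
r_t\le\tfrac14r_{t-1}+c_2Cd_2\,\nu_t,\qquad\text{hence}\qquad r_t\le4^{-t}r_0+2c_2Cd_2\,\nu_t .
\]
This proves \eqref{mse}. It also gives $r_{t-1}/m\le4^{1-t}r_0/m+\nu_t/2$. Finally,
\[
\Cov(\uv^t)=M\,\Cov(\uv^{t-1})M^{\T}+\E\,\Cov(\uv^t\,|\,\uv^{t-1}),
\]
and $MSM^{\T}\preceq S/8$ by \eqref{contract}. Therefore
\[
\Cov(\uv^t)\preceq c_2C\sum_{j=0}^{t-1}8^{-j}\Big(\frac{4^{1-t+j}r_0}{m}+\frac32\,2^j\nu_t\Big)S\preceq c_2C\Big(\frac{8\cdot4^{-t}r_0}{m}+2\nu_t\Big)S,
\]
which proves \eqref{cov}.\qed

\subsection{Proof of Corollary~\ref{cor}}

The batch sizes satisfy the assumptions of Theorem~\ref{thm:main}, and $|B_T|\ge k$. The number of examples is $\sum_{t\le T}(2m+|B_t|)\le(3m+1)T+2k$. This gives both bounds on $n$, since $T\lesssim\log(2/\varepsilon)\lesssim\varepsilon^{-2}$. As $4^{-T}\le\varepsilon^2/4$, part (i) follows from \eqref{mse}. For (ii), we have $\|\us\|_H^2\le\|\us\|_A^2=\gv^{\T}A^{-1}\gv$, $S\preceq\sqrt2A^{-1}$ and $c_1C\le m$. Relative to $(v^{\T}A^{-1}v)(\gv^{\T}A^{-1}\gv)$, the squared bias is at most $\varepsilon^2/4$ by \eqref{mean}, and the variance is at most $\sqrt2\,\varepsilon^2/2$ by \eqref{cov}. The sum is below $\varepsilon^2$.\qed

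\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use the symmetrization and contraction inequalities, and two standard facts about a function $f$ of independent variables \citep{BLM}. If $f$ has at most $m$ arguments and changing one of them changes $f$ by at most $c$, then $\Pr(f>\E f+s)\le\exp(-2s^2/(mc^2))$ (bounded differences). If $f_i$ does not depend on the $i$-th argument, then $\Var f\le\sum_i\E(f-f_i)^2$ (Efron-Stein).

\paragraph{Step 1: skew-symmetric damping.}
For any $X,Y\succeq0$ define
\[
L(X,Y)=Y(XY+\lambda^2)^{-1}=Y^{1/2}(Y^{1/2}XY^{1/2}+\lambda^2)^{-1}Y^{1/2},\qquad F(X,Y)=\Tr\big(XL(X,Y)\big).
\]
The matrix $L(X,Y)$ is nonincreasing in $X$, and
\begin{equation}\label{Lfacts}
0\preceq L(X,Y)\preceq\lambda^{-2}Y,\qquad X^{1/2}L(X,Y)X^{1/2}\preceq I,\qquad L(H,H)=S .
\end{equation}
The number $F(X,Y)$ is the sum of $\mu/(\mu+\lambda^2)$ over the eigenvalues $\mu$ of $Y^{1/2}XY^{1/2}$, which are also those of $X^{1/2}YX^{1/2}$. So $F$ is symmetric, and it is concave and nondecreasing in each argument. By interlacing, adding a rank-one positive semidefinite matrix to one argument increases $F$ by at most $1$. Also $F(H,H)=d_2$.

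Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Direct multiplication shows that
\[
R(X,Y):=\big((X\oplus Y)+\lambda J\big)^{-1}=\begin{pmatrix}L(X,Y)&-\lambda(YX+\lambda^2)^{-1}\\ \lambda(XY+\lambda^2)^{-1}&L(Y,X)\end{pmatrix}.
\]
Transposing this matrix only changes the signs of the off-diagonal blocks. If $(x,y)=R(X,Y)b$ with $b=(b_1,b_2)$, then skew-symmetry of $J$ gives
\begin{equation}\label{ward}
\|x\|_X^2+\|y\|_Y^2=b^{\T}R(X,Y)b=\|b_1\|_{L(X,Y)}^2+\|b_2\|_{L(Y,X)}^2 .
\end{equation}
This is a form of the Ward identity for resolvents. On $\R^{2N}$ we write $\|b\|_H^2=\|b_1\|_H^2+\|b_2\|_H^2$, and likewise for $S$. Both seminorms are preserved by $J$ and by changing the sign of one block.

From now on $X,Y$ are the random matrices in \eqref{precond}, $R=R(X,Y)$ and $R_0=R(H,H)$. For $a,b\in\R^N$ we have $a^{\T}P_tb=(a,a)^{\T}R\,(b,0)$, and the same identity links $P_0$ and $R_0$. It is therefore enough to prove both bounds of the lemma for $R$ and $R_0$, with $a,b\in\R^{2N}$.

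Put $\psi_i=m^{-1/2}(\phi_i,0)$ and $H_i=H\oplus0$ for $i\le m$. Put $\psi_i=m^{-1/2}(0,\phi_i)$ and $H_i=0\oplus H$ for $i>m$. Then $X\oplus Y=\sum_i\psi_i\psi_i^{\T}$ and $\E\psi_i\psi_i^{\T}=H_i/m$. For $1\le i\le 2m$, let $R_i$ be the matrix $R$ computed without the $i$-th term. By \eqref{ward}, $\ell_i=\psi_i^{\T}R_i\psi_i\ge0$. The Sherman-Morrison formula gives
\begin{equation}\label{SM}
R-R_i=-\frac{R_i\psi_i\psi_i^{\T}R_i}{1+\ell_i},\qquad \tau_i:=\psi_i^{\T}R\psi_i=\frac{\ell_i}{1+\ell_i}\in[0,1).
\end{equation}
Over each of the two batches, the leverages $\tau_i$ sum to $F(X,Y)$. Exchangeability and two applications of Jensen's inequality yield
\begin{equation}\label{leverage}
\E\tau_i^2\le\E\tau_i=\frac{\E F(X,Y)}{m}\le\frac{d_2}{m}.
\end{equation}
In Steps 2--5 we show that, for all $i$ and all $a,b\in\R^{2N}$,
\begin{equation}\label{core}
\E\|R_ib\|_{H_i}^2\lesssim\|b\|_S^2,\qquad \E\big(a^{\T}(R-R_i)b\big)^2\lesssim\frac{C}{m^2}\|a\|_S^2\|b\|_S^2 .
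\end{equation}
Conjugation by $J$ exchanges the two batches, because $JR(X,Y)J^{\T}=R(Y,X)$. So we may assume $i\le m$. Then $R_i=R(X_i,Y)$, where $X_i=X-\phi_i\phi_i^{\T}/m$.

\paragraph{Step 2: a lower tail bound.}
Fix $V\succeq0$ with $F(H,V)\le m/(2^{10}C)$. Let $X'=\frac1m\sum_j\phi_j\phi_j^{\T}$, where the sum has between $m-3$ and $m$ independent terms. We claim that
\begin{equation}\label{lowertail}
\Pr\big(L(X',V)\not\preceq2L(H,V)\big)\le\exp\big(-m/(128C^2)\big).
\end{equation}
Let $W=V^{1/2}HV^{1/2}$ and $z_j=(W+\lambda^2)^{-1/2}V^{1/2}\phi_j$. The matrix $\Gamma=\E z_jz_j^{\T}$ satisfies $\Gamma\preceq I$ and $\Tr\,\Gamma=F(H,V)$. The function $\chi(s)=\min\{s^2,C\}$ is $2\sqrt C$-Lipschitz, and $\chi(s)\ge s^2-s^4/(4C)$. By \eqref{C2}, for every unit vector $v$ we have $v^{\T}\Gamma v-\frac14\le\E\chi(v^{\T}z_j)\le1$. Set
\[
U=\sup_{\|v\|=1}\frac1m\sum_j\big(\E\chi(v^{\T}z_j)-\chi(v^{\T}z_j)\big).
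\]
Symmetrization with random signs $\epsilon_j$, followed by contraction, gives
\[
\E U\le\frac{4\sqrt C}{m}\,\E\Big\|\sum_j\epsilon_jz_j\Big\|\le4\sqrt{\frac{C\,\Tr\,\Gamma}{m}}\le\frac18 .
\]
By bounded differences with $c=C/m$, we have $U\le3/16$ except with the probability in \eqref{lowertail}. In that case, since $m\ge48$, every unit vector $v$ satisfies
\[
\frac1m\sum_j(v^{\T}z_j)^2\ge v^{\T}\Gamma v-\frac14-\frac3m-\frac3{16}\ge v^{\T}\Gamma v-\frac12 .
\]
Equivalently, $V^{1/2}X'V^{1/2}+\lambda^2\succeq\frac12(W+\lambda^2)$, and this implies $L(X',V)\preceq2L(H,V)$.

\paragraph{Step 3: the good event.}
Define
\[
\Gc'=\{L(Y,H)\preceq2S\},\qquad \Gc=\Gc'\cap\{L(X_i,Y)\preceq2L(H,Y)\}.
\]
The event $\Gc'$ depends only on $Y$, and $\Gc$ does not depend on $\phi_i$. We claim that, for any $j,k\le2m$,
\begin{equation}\label{badprob}
\Pr(\Gc^c\,|\,\phi_j,\phi_k)\le3\exp\big(-m/(2^{21}C^2)\big)\le m^{-2}\kappa^{-4}.
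\end{equation}
Condition on $\phi_j,\phi_k$. Removing these terms from $Y$, if they occur in it, lowers $F(H,Y)$ by at most $2$. By concavity and monotonicity, the conditional mean of $F(H,Y)$ is then at most $d_2+2\le m/(2^{11}C)$. Bounded differences with $c=1$ shows that $F(H,Y)\le m/(2^{10}C)$, except with probability $\exp(-m/(2^{21}C^2))$. Given such a $Y$, apply \eqref{lowertail} with $V=Y$ to the first batch without the indices $i,j,k$. Also apply it with $V=H$ to the second batch without the indices $j,k$. Since $L$ is nonincreasing in its first argument, a union bound gives the first inequality in \eqref{badprob}. The second holds for large $c_0$, because $m^2\exp(-m/(2^{22}C^2))\lesssim C^4$, while $\exp(-m/(2^{22}C^2))\le(2C\kappa)^{-c_0/2^{22}}$ by \eqref{batch}.

\paragraph{Step 4: the contribution of $\Gc^c$.}
Let $K=(\lambda J)^{-1}=-J/\lambda$, and let $\Psi$ have rows $\psi_j^{\T}$. The Woodbury formula reads
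\[
R-K=-K\Psi^{\T}(I+\Psi K\Psi^{\T})^{-1}\Psi K .
\]
As $\Psi K\Psi^{\T}$ is skew-symmetric, the inverse in the middle has norm at most $1$. The same formula with one row removed holds for $R_i$. Hence, for $R'\in\{R,R_i\}$,
\[
\big(a^{\T}(R'-K)b\big)^2\le\lambda^{-4}\sum_{j,k}(\psi_j^{\T}Ja)^2(\psi_k^{\T}Jb)^2 .
\]
By independence and \eqref{pair}, the double sum has mean at most $C\|a\|_H^2\|b\|_H^2$. In particular, $R$ and $R_i$ have finite second moments. We apply \eqref{badprob} to each term and use $H\preceq\lambda^2\kappa^2S$ to obtain
\begin{equation}\label{crude}
\E\,\one_{\Gc^c}\big(a^{\T}(R'-K)b\big)^2\le\frac{C}{m^2}\|a\|_S^2\|b\|_S^2 .
\end{equation}
Since $R-R_i=(R-K)-(R_i-K)$, this bounds the contribution of $\Gc^c$ to the second expectation in \eqref{core}. For the first, sum \eqref{crude} over the columns $a$ of $H_i^{1/2}$, and note that $\|Kb\|_{H_i}\le\kappa\|b\|_S$. This gives
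\[
\E\,\one_{\Gc^c}\|R_ib\|_{H_i}^2\le\Big(2\kappa^2\Pr(\Gc^c)+\frac{2Cd_2}{m^2}\Big)\|b\|_S^2\lesssim\|b\|_S^2 .
\]

\paragraph{Step 5: the contribution of $\Gc$.}
For a fixed $z\in\R^N$, \eqref{C2} gives $\E\|z\|_Y^4\le(1+C/m)\|z\|_H^4\le2\|z\|_H^4$, and the same bound holds for $X_i$.

Let $x$ and $x'$ be the first blocks of $R(X_i,Y)b$ and $R(H,Y)b$. Write $L=L(X_i,Y)$. The resolvent identity gives
\[
x=x'+LHx'-LX_ix' .
\]
By \eqref{Lfacts} we have $\|L^{1/2}X_i^{1/2}\|\le1$, and on $\Gc$ we have $\|H^{1/2}L^{1/2}\|^2\le2$. So $\|x\|_H\le3\|x'\|_H+\sqrt2\|x'\|_{X_i}$ on $\Gc$. Both $x'$ and $\Gc'$ depend only on $Y$, and integrating over $X_i$ shows that
\begin{equation}\label{xtoxprime}
\E\,\one_{\Gc}\|x\|_H^4\lesssim\E\,\one_{\Gc'}\|x'\|_H^4 .
\end{equation}
On $\Gc'$, identity \eqref{ward} for the pair $(H,Y)$ gives $\|x'\|_H^2\le\|b_1\|_{L(H,Y)}^2+2\|b_2\|_S^2$. Decompose
\[
b_1=Hs+\lambda z,\qquad s=Sb_1,\qquad z=\lambda(H^2+\lambda^2)^{-1}b_1 ,
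\]
so that $\|s\|_H^2+\|z\|_H^2=\|b_1\|_S^2$. By \eqref{Lfacts}, $\|b_1\|_{L(H,Y)}\le\|s\|_H+\|z\|_Y$. The right-hand side of \eqref{xtoxprime} is therefore $\lesssim\|b\|_S^4$. Since $\|x\|_H=\|R_ib\|_{H_i}$, we have proved
\begin{equation}\label{fourth}
\E\,\one_{\Gc}\|R_ib\|_{H_i}^4\lesssim\|b\|_S^4 .
\end{equation}
The same holds for $R_i^{\T}$, which is $R_i$ conjugated by $I\oplus(-I)$. Together with Step 4, \eqref{fourth} gives the first bound in \eqref{core}. For the second, we use \eqref{SM} and $\ell_i\ge0$, and integrate over $\phi_i$ using \eqref{pair}:
\[
\E\,\one_{\Gc}\big(a^{\T}(R-R_i)b\big)^2\le\frac{C}{m^2}\,\E\,\one_{\Gc}\|R_i^{\T}a\|_{H_i}^2\|R_ib\|_{H_i}^2\lesssim\frac{C}{m^2}\|a\|_S^2\|b\|_S^2 .
\]
The last step is the Cauchy-Schwarz inequality with \eqref{fourth}. This completes the proof of \eqref{core}.

\paragraph{Step 6: variance and bias.}
The Efron-Stein inequality and \eqref{core} give $\Var(a^{\T}Rb)\lesssim(C/m)\|a\|_S^2\|b\|_S^2$.

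For the bias, let $a_0=R_0^{\T}a$. By \eqref{ward}, applied after changing the sign of one block, $\|a_0\|_H=\|a\|_S$. We have $R-R_0=-R_0\sum_i(\psi_i\psi_i^{\T}-H_i/m)R$, and $\psi_i\psi_i^{\T}-H_i/m$ is centered and independent of $R_i$. Also $\psi_i^{\T}(R-R_i)=-\tau_i\psi_i^{\T}R_i$ by \eqref{SM}. Therefore
\begin{align*}
a^{\T}(\E R-R_0)b&=-\sum_{i=1}^{2m}\E\,a_0^{\T}\big(\psi_i\psi_i^{\T}-H_i/m\big)(R-R_i)b\\
&=\sum_{i=1}^{2m}\E\big[\tau_i\,(a_0^{\T}\psi_i)(\psi_i^{\T}R_ib)\big]+\frac1m\sum_{i=1}^{2m}\E\,(H_ia_0)^{\T}(R-R_i)b .
\end{align*}
By the Cauchy-Schwarz inequality, \eqref{pair}, \eqref{leverage} and \eqref{core}, each term of the first sum is at most
\[
\sqrt{\frac{d_2}{m}}\cdot\frac{\sqrt C}{m}\|a_0\|_H\big(\E\|R_ib\|_{H_i}^2\big)^{1/2}\lesssim\frac1m\sqrt{\frac{Cd_2}{m}}\,\|a\|_S\|b\|_S
\]
in absolute value. Since $HSH\preceq H$, we have $\|H_ia_0\|_S\le\|a\|_S$. By \eqref{core}, each expectation in the second sum is then $\lesssim(\sqrt C/m)\|a\|_S\|b\|_S$ in absolute value. Adding up gives the stated bound on the bias.\qed

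\subsection{Motivation for Condition~\ref{C2}}\label{app:condition}

\paragraph{Relation to Condition~\ref{C1}.}
Summing the second bound in \eqref{pair} over an orthonormal basis of vectors $a$ gives \eqref{C1}. Every linear image of $\phi$ inherits \eqref{C2}, so it satisfies \eqref{C1} too. Conversely, \eqref{C1} for a single sample of the scalar $v^{\T}\phi$ reads $\E(v^{\T}\phi)^4\le(C+1)\|v\|_H^4$.

\paragraph{Spherical gradients.}
\citet{KL} model the gradient as $\phi=\sqrt N\,rH^{1/2}s$, where $s$ is uniform on the unit sphere, $r$ is independent of $s$, and $\E r^2=1$. Then $\E(v^{\T}\phi)^4=\frac{3N}{N+2}\E r^4\,\|v\|_H^4$, so \eqref{C2} holds with $C=3\,\E r^4$.

\paragraph{Sequences.}
For a language model we may count a whole sequence as one example. Write its Gauss-Newton Hessian as $DD^{\T}$, and let $\phi=D\xi$ for a vector $\xi$ of independent signs. This takes one backward pass. We have $\E\phi\phi^{\T}=H$ and $\E(v^{\T}\phi)^4\le3\,\E(v^{\T}DD^{\T}v)^2$. So \eqref{C2} holds whenever the curvature of a sequence in each direction has a bounded coefficient of variation. The tokens may be dependent.

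\section{Postponed proofs from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. Choose coordinates in which $H_0=\mathrm{diag}(h_1,\dots,h_N)$, and let $\alpha=1/(2\sqrt n)$. For $\theta\in\{\pm\alpha\}^N$ and a standard Gaussian vector $(z_0,z)\in\R^{1+N}$, put
\[
\phi=\big(\sqrt\lambda\,z_0,\ H_0^{1/2}(z+z_0\theta)\big),\qquad w=\big(\sqrt\lambda,\ H_0^{1/2}\theta\big),\qquad\gv=(1,0,\dots,0).
\]
Then $H_\theta=(0\oplus H_0)+ww^{\T}$. These matrices are conjugate under sign changes of the coordinates. The bound on $d_2(H_\theta)$ follows from interlacing, and the bound on $\lambda_{\max}(H_\theta)$ from $\|w\|^2=\lambda+\alpha^2\Tr(H_0)$.

Let $p_k=h_k/(h_k+\lambda)$ and $\rho=\sum_kp_k^2\ge d_2(H_0)/2$. By the Sherman-Morrison formula,
\[
s:=w^{\T}\us_\theta=\frac{\lambda^{-1/2}}{2+\alpha^2\sum_kp_k},\qquad\sqrt{h_k}\,(\us_\theta)_k=-s\,p_k\theta_k\quad(1\le k\le N).
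\]
Here $s$ does not depend on $\theta$, and $\|\us_\theta\|_{H_\theta}^2=s^2(1+\alpha^2\rho)$. For $h_k>0$ define $\hat\theta_k=-\sqrt{h_k}\,\hat\uv_k/(sp_k)$. Then
\[
\|\hat\uv-\us_\theta\|_{H_\theta}^2\ge s^2\sum_{k:\,h_k>0}p_k^2(\hat\theta_k-\theta_k)^2 .
\]
Each sample is a function of $(z_0,z+z_0\theta)$. If two parameters differ in one coordinate, the Kullback-Leibler divergence between the laws of $n$ samples is therefore at most $n\,\E(2\alpha z_0)^2/2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\theta$, any estimate of the sign of $\theta_k$ is thus wrong with probability at least $1/4$, and $\E(\hat\theta_k-\theta_k)^2\ge\alpha^2/4$. The average over $\theta$ of the ratio in the theorem is at least
\[
\frac{\alpha^2\rho}{4(1+\alpha^2\rho)}=\frac{\rho}{16n+4\rho}\ge\frac{d_2(H_0)}{32n+4d_2(H_0)},
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:plain}}

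Let $Q=I-\eta A$. We have $\E\uv^t-\us=Q^t(\uv^0-\us)$ and
\[
\uv^t-\E\uv^t=-\eta\sum_{j=0}^{t-1}Q^j(\tilde H_{t-j}-H)\uv^{t-j-1},
\]
where the summands are uncorrelated. Put $\beta_t=\E\|\uv^t\|_H^2=\|\E\uv^t\|_H^2+\Tr(H\,\Cov(\uv^t))$. By \eqref{pair},
\begin{equation}\label{volterra}
\Cov(\uv^t)\preceq\frac{C\eta^2}{|B|}\sum_{j=0}^{t-1}\beta_{t-j-1}\,Q^{2j}H .
\end{equation}
Moreover, $\eta^2\sum_{j\ge0}Q^{2j}=\eta A^{-1}(2-\eta A)^{-1}$ lies between $\frac12\eta A^{-1}$ and $\eta A^{-1}$.

For (i), let $\omega=\|\us\|_H+\|\uv^0-\us\|_H$. Then $\beta_0\le\omega^2$ and $\beta_t\le\omega^2+\frac12\max_{j<t}\beta_j$. By induction $\beta_t\le2\omega^2$, and \eqref{volterra} gives the claim.

For (ii), Gaussian gradients satisfy $\Cov(\phi\phi^{\T}u)=\|u\|_H^2H+Huu^{\T}H$ for fixed $u$. Hence \eqref{volterra} holds in the reverse direction with $C=1$. Fatou's lemma and the assumption on $|B|$ give $\liminf_t\beta_t\ge\|\us\|_H^2+\liminf_t\beta_t$. Since $\|\us\|_H>0$, it follows that $\beta_t\to\infty$.\qed

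\subsection{Proof of Lemma~\ref{lem:C1}}

For $j\in\{1,2\}$ let $\phi=\sqrt\sigma\,(\epsilon_1,\zeta\epsilon_2)$, where $\epsilon_1,\epsilon_2$ are random signs, $\zeta$ is Bernoulli with mean $j\lambda/\sigma$, and all three are independent. Then $H=\mathrm{diag}(\sigma,j\lambda)$. Condition \eqref{C1} holds with $C=2$, because $\|\phi\|^2\le2\Tr(H)$. For $\gv=(0,1)$ we have $\us=(0,1/((j+1)\lambda))$, and the two values of $\us_2$ differ by $1/(6\lambda)$.

Under either distribution, all $n$ copies of $\zeta$ vanish with probability at least $1/2$. Given this event, the law of the data does not depend on $j$. So for some $j$,
\[
\E(\hat\uv_2-\us_2)^2\ge\frac12\cdot\frac1{(12\lambda)^2}\ge\frac{(\us_2)^2}{72}.
\]
Multiplying by $j\lambda$ gives the claim.\qed

\end{document}
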